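# Grounding With Unbounded Homonymy

Claude

*Autonomous unpublished manuscript*

## 1 Grounding

A learner who hears sentences and perceives what they mean must work out what each word contributed. Kobele et al. (2003) asked for which languages, and in which environments, this can be done. They showed that it can be done on any set of sentences, provided that each word has one meaning and that meanings are multisets combined by union. They also pointed to three things this leaves out: meanings have structure, the learner is unsure which meaning is intended, and words are ambiguous.

Ambiguity changes the nature of the problem. When a sentence has one meaning, observing that meaning refutes every other. When words may have several senses, positive data never contradict a superfluous sense, and the difficulty found in (Gold, 1967) returns. The algorithm of (Siskind, 1996) meets it with heuristics. The usual formal remedy, as in the theory of $k$-valued categorial grammars (Kanazawa, 1998), is to bound the number of entries per word and prove finite elasticity (Wright, 1989). Without a bound, finite elasticity already fails for a single one-word sentence.

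This paper shows that no bound is needed. We assume a finite vocabulary, exactly observed meanings, and finitely many readings for each sentence. We also assume that the semantics is *tame*: senses can be given finitely many real coordinates, in which each observation becomes an analytic equation of a suitable kind. On any set of sentences, the language can then be identified in the limit from positive data, however many senses its words have. If each sentence is also heard with finitely many wrong meanings, the learner still converges, now to a finite list containing the target.

Multisets, strings, tensors and smooth neural networks of fixed dimensions are easily seen to be tame. We prove that the full simply typed $\lambda$-calculus is tame as well, once finitely many constants and lexical categories are fixed. For categorial grammars with such meanings the learner is computable. We then show that the assumptions of tameness and of finitely many readings cannot be dropped.

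## 2 Learning Homonymy

Fix a finite vocabulary $\Sigma$. A *semantics* consists of a set $U$ of senses, a set $M$ of meanings, a set $\Theta$ of settings, and countably many sentences, each with a set of analyses. An *analysis* is a sequence of words $w_1\dots w_r$ ($r\ge1$) together with a function
$$f:\Theta\times U^r\to M\cup\{\bot\}.$$
The value $\bot$ says that the senses fail to combine. The setting holds whatever is unknown about the mode of composition. The words of an analysis need not all be pronounced, and a sentence may have infinitely many analyses.

A *grammar* $G$ consists of a setting $\theta$ and, for each word $w$, a set $G_w\subseteq U$ of any cardinality. It is *finite* iff every $G_w$ is. The set $G(s)$ of *readings* of a sentence $s$ consists of all values $f(\theta,x_1,\dots,x_r)\ne\bot$, where $f$ is an analysis of $s$ and $x_i\in G_{w_i}$. Different occurrences of a word may thus take different senses. For a set $S$ of sentences, $G$ and $G'$ are *$S$-equivalent* iff $G(s)=G'(s)$ for all $s\in S$.

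Call a map $\mathbb R^a\to\mathbb R^b$ *admissible* iff it is real analytic and is definable, with parameters, in $\mathbb R_{\mathrm{an,exp}}$, the real field with exponentiation and restricted analytic functions. Polynomials, $\exp$, $\tanh$, the logistic function and softmax are admissible, and so are compositions of admissible maps.

A semantics is *tame* iff there are maps $\theta\mapsto\hat\theta\in\mathbb R^e$ and $x\mapsto\hat x\in\mathbb R^d$ with the following property. For each analysis $f$ and each $m\in M\cup\{\bot\}$ there is an admissible real-valued $\varphi_{f,m}$ such that
$$f(\theta,x_1,\dots,x_r)=m\iff\varphi_{f,m}(\hat\theta,\hat x_1,\dots,\hat x_r)=0 .$$
The coordinate maps need not be injective or computable.

**Example 1** Call a semantics *smooth* iff $\Theta\subseteq\mathbb R^e$, $U\subseteq\mathbb R^d$, $M\subseteq\mathbb R^c$, and every analysis is the restriction of an admissible map. A smooth semantics is tame, with $\varphi_{f,m}=|f-m|^2$ and $\varphi_{f,\bot}=1$. Multisets over countably many sememes are smooth: code the sememes by primes and union by multiplication. So are strings over a finite alphabet, coded by matrices, and the tensor contractions of (Coecke et al., 2010). So are networks built from admissible maps, with word vectors as senses and the unknown weights as the setting.

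An *environment* $E$ assigns a finite set $E(s)\subseteq M$ to each $s\in S$. A grammar *fits* $E$ on $T\subseteq S$ iff $G(s)\subseteq E(s)$ for all $s\in T$. Everything will turn on one question: *how many different languages can fit a single environment?*

For multisets the answer is clearly finite, since any sense that matters is part of some reading. This argument fails when senses can cancel, as vectors do, or be discarded, as $\lambda$-terms can be. Infinitely many grammars may then fit, with arbitrarily many senses. The answer is finite nonetheless.

**Theorem 1** For any tame semantics, any $S$ and any environment $E$, there are a finite $T\subseteq S$ and a number $N$ such that

(a) every grammar that fits $E$ on $T$ fits $E$ on $S$;

(b) these grammars fall into at most $N$ classes under $S$-equivalence;

(c) each of them is $S$-equivalent to a grammar obtained by keeping at most $N$ of its senses.

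With a fixed number of unknowns, statements like (a) are familiar from Ehrenfeucht's conjecture (Albert and Lawrence, 1985) and, for analytic equations, from (Tougeron, 1991). For polynomial equations in unboundedly many unknowns, (a) can be deduced from the finite generation of symmetric ideals (Cohen, 1967; Hillar and Sullivant, 2012). Learning requires (b), and we prove the three parts together.

We use one outside result, the analytic cell decomposition theorem for $\mathbb R_{\mathrm{an,exp}}$ (van den Dries and Miller, 1994). It says that, given finitely many definable subsets of $\mathbb R^n$, there is a cylindrical partition of $\mathbb R^n$ into finitely many analytic cells such that each given set is a union of cells. A cell is built one coordinate at a time, as the graph of a definable analytic function or as a band between two such functions, which may be $\pm\infty$. A band between $g$ and $h$ is parametrized by $g+(h-g)/(1+e^{-t})$, and an unbounded band by $g+e^t$, $h-e^t$ or $t$. Cells of full dimension are open. This gives the form we need.

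**Fact** Let $A\subseteq\mathbb R^a$ and $X\subseteq A\times\mathbb R^k$ be definable. Then $A$ is the union of the images of finitely many admissible maps $\beta:\mathbb R^b\to\mathbb R^a$. Each $\beta$ comes with finitely many admissible maps $\delta:\mathbb R^b\times\mathbb R^{k'}\to\mathbb R^k$ such that, for every $q$, the fibre of $X$ over $\beta(q)$ is the union of the sets $\delta(q,\mathbb R^{k'})$. If $A$ has empty interior, every $b$ is less than $a$. If all fibres of $X$ have empty interior, every $k'$ is less than $k$.

A *template* consists of an admissible map $\tau:\mathbb R^a\to\mathbb R^e$ and finitely many *branches*. A branch $l$ belongs to some word, has a dimension $k_l\le d$, and carries an admissible map $\gamma_l:\mathbb R^a\times\mathbb R^{k_l}\to\mathbb R^d$. Given $p\in\mathbb R^a$, a sense $x\in G_w$ *lies on* $l$ iff $l$ belongs to $w$ and $\hat x\in\gamma_l(p,\mathbb R^{k_l})$. The template *covers* $G$ at $p$ iff $\hat\theta=\tau(p)$ and every sense of every word lies on some branch. A branch on which some sense lies is *occupied*.

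Let $f$ be an analysis of $s\in S$ with words $w_1\dots w_r$, and let $\bar l=(l_1,\dots,l_r)$ be branches belonging to these words. Put
$$\Psi_{f,\bar l}(p,y_1,\dots,y_r)=\prod_{m\in E(s)\cup\{\bot\}}\varphi_{f,m}\bigl(\tau(p),\gamma_{l_1}(p,y_1),\dots,\gamma_{l_r}(p,y_r)\bigr).$$
The template is *settled* iff all these functions are identically zero.

**Lemma 1** For a settled template there are values $m(f,\bar l)\in E(s)\cup\{\bot\}$ such that, in every covered grammar, $f$ takes the value $m(f,\bar l)$ on any senses lying on $l_1,\dots,l_r$. Consequently $G(s)$ is the set of values $m(f,\bar l)\neq\bot$ for which $f$ is an analysis of $s$ and all of $\bar l$ are occupied.

**Proof:** If a finite product of analytic functions on a Euclidean space is identically zero, so is one of the factors. Let $m(f,\bar l)$ index such a factor of $\Psi_{f,\bar l}$. The first claim is then the defining property of $\varphi_{f,m}$. The second follows because every sense lies on an occupied branch, and every occupied branch supplies a sense. □

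**Lemma 2** For every template there are a finite $T\subseteq S$ and finitely many settled templates such that each grammar which the given template covers, and which fits $E$ on $T$, is covered by one of the settled ones.

**Proof:** The *rank* of a template is $(n_d,\dots,n_0,a)$, where $n_k$ is the number of branches of dimension $k$. Ranks are well ordered lexicographically, and we argue by induction on them.

For a settled template, take $T=\emptyset$. Otherwise choose $s$, $f$ and $\bar l$ such that $\Psi=\Psi_{f,\bar l}$ is not identically zero. We construct finitely many templates of smaller rank which between them cover every previously covered grammar that fits $E$ on $\{s\}$. This suffices, since $T$ can be taken to consist of $s$ and the sets which the induction hypothesis provides for those templates.

Let $B$ be the definable set of those $p$ for which $\Psi(p,\cdot)$ is identically zero. It has empty interior, since $\Psi$ is analytic and nonzero. By the Fact, $B$ is the union of the images of finitely many admissible $\beta:\mathbb R^b\to\mathbb R^a$ with $b<a$. Substituting $\beta(q)$ for $p$ throughout the template gives a template of the *first kind*. The numbers $n_k$ are unchanged, so its rank is smaller.

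Next let $A=\{(p,\bar y)\mid\Psi(p,\bar y)\ne0\}$. For $1\le i\le r$, write $\bar y[i:=y]$ for $\bar y$ with $y$ in place of $y_i$, and let
$$X_i=\{(p,\bar y,y)\mid (p,\bar y)\in A,\ \Psi(p,\bar y[i:=y])=0\}.$$
Each fibre of $X_i$ is the zero set of an analytic function which does not vanish at $y_i$, and so has empty interior. Apply the Fact to $A$ and $X_i$. For each resulting $\beta$, let $p(q)$ be the $p$-component of $\beta(q)$. Substitute $p(q)$ for $p$ throughout the template, and replace the branch $l_i$ by the branches
$$(q,u)\mapsto\gamma_{l_i}\bigl(p(q),\delta(q,u)\bigr),$$
one for each $\delta$ that comes with $\beta$. This gives a template of the *second kind*. One branch has been replaced by finitely many of smaller dimension (possibly none), so the rank is smaller even if $a$ has grown.

Now let $G$ be covered at $p$ and fit $E$ on $\{s\}$. If $p\in B$, a template of the first kind covers $G$. Suppose $p\notin B$. Let $Y_i$ be the set of $y$ such that $\gamma_{l_i}(p,y)=\hat x$ for some $x\in G_{w_i}$. Since $G(s)\subseteq E(s)$, the function $\Psi(p,\cdot)$ vanishes on $Y_1\times\dots\times Y_r$. Take the least $i$ such that it vanishes on
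$$Y_1\times\dots\times Y_i\times\mathbb R^{k_{l_{i+1}}}\times\dots\times\mathbb R^{k_{l_r}} .$$
As $p\notin B$, we have $i\ge1$. By minimality there is a $\bar y$ with $y_j\in Y_j$ for all $j<i$ and $\Psi(p,\bar y)\ne0$. Then $(p,\bar y)\in A$, and the fibre of $X_i$ over this point includes $Y_i$. Write $(p,\bar y)=\beta(q)$. Every sense that lay on $l_i$ lies, at $q$, on one of the branches replacing $l_i$. So a template of the second kind covers $G$ at $q$. □

**Proof of Theorem 1:** Take the template with $a=e$, $\tau(p)=p$, and for each word one branch $\gamma(p,y)=y$ of dimension $d$. It covers every grammar. Lemma 2 gives $T$ and finitely many settled templates. By Lemma 1, a grammar covered by one of these fits $E$ on $S$, and its readings depend only on the template and the set of occupied branches. This proves (a) and (b). Keeping one sense on each occupied branch leaves that set unchanged, which proves (c). □

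**Example 2** Let senses be real numbers, and let the only sentence be $w_1w_2$, interpreted by multiplication. If $E$ allows only the meaning $0$, two settled templates suffice. In each, one word is confined to the sense $0$ and the other may have any senses at all. If $E$ allows only $1$, and both words have senses, these must be $q$ and $1/q$. Thus cutting down a branch can create a new parameter, which is why $a$ comes last in the rank.

We now turn to learning. An *uncertain text* for $G$ on $S$ is an infinite sequence of pairs $\langle u_j,X_j\rangle$, with $u_j\in S$ and $X_j\subseteq M$, subject to two conditions.

1. Each *scene* $X_j$ contains a member of $G(u_j)$.
2. For each $s\in S$, the union $E(s)$ of the scenes paired with $s$ is finite and includes $G(s)$.

If every scene is a singleton, this is a *text* in Gold's sense, listing exactly the true sentence-meaning pairs. We consider only targets that give some sentence of $S$ a reading.

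The learner also receives an enumeration $s_1,s_2,\dots$ of $S$, with repetitions allowed. If $S$ is the set of all strings, the learner can generate this itself, and identification then includes finding out which strings are grammatical. If $S$ is just the unknown set of sentences that get used, take $s_j=u_j$.

Let $\mathcal G$ be a well ordered set of hypotheses. At stage $t$ the learner considers $\mathcal G_t$. This may be all of $\mathcal G$ or, if $\mathcal G$ is ordered as a sequence, its first $t$ members.

**Algorithm 1** On input $\langle u_1,X_1\rangle,\dots,\langle u_t,X_t\rangle$ and $s_1,\dots,s_t$

> **for each** $i\le t$
>
> &emsp; $E_t(s_i)\leftarrow\bigcup\{X_j\mid j\le t,\ u_j=s_i\}$
>
> **for** $k=1,\dots,t$
>
> &emsp; $V\leftarrow\{H\in\mathcal G_t\mid H(s_i)\subseteq E_t(s_i)\text{ for all }i\le k\}$
>
> &emsp; **if** $V$ has at most $k$ classes under $\{s_1,\dots,s_t\}$-equivalence
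>
> &emsp;&emsp; $Lex\leftarrow$ the first members of these classes
>
> &emsp;&emsp; **return** $\{H\in Lex\mid H(u_j)\cap X_j\ne\emptyset\text{ for all }j\le t\}$
>
> **return** $\emptyset$

The learner's *conjecture* is the member of the returned list, if there is one, whose readings on $s_1,\dots,s_t$ are included in those of every other member. The algorithm acts as though it had heard every reading of the first $k$ sentences, and it raises $k$ only when this leaves too many languages open. It is computable if $\mathcal G$ is effectively enumerated, meanings can be tested for equality, and $H(s)$ is a finite set computable from $H$ and $s$.

Our main result is that this is enough.

**Theorem 2** Let the semantics be tame, and let $\mathcal G$ contain a grammar $S$-equivalent to $G$. On every uncertain text for $G$ on $S$, Algorithm 1 converges to a finite list containing a grammar $S$-equivalent to $G$. On every text, its conjecture converges to that grammar.

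**Proof:** Let $V_k$ be the set of hypotheses that fit $E$ on $\{s_1,\dots,s_k\}$, and let $N(k)$ be its number of $S$-equivalence classes, possibly infinite. By Theorem 1, $N(k)\le N$ for all large $k$. So there is a least $k^*$ with $N(k^*)\le k^*$.

Fix $k$. Since the sets $E(s_i)$ are finite, $E_t$ agrees with $E$ on $s_1,\dots,s_k$ for all large $t$, and then $V=V_k\cap\mathcal G_t$. Moreover, any finitely many inequivalent members of $V_k$ eventually belong to $\mathcal G_t$ and are told apart by $s_1,\dots,s_t$. Hence for all large $t$ the test fails at every $k<k^*$ and succeeds at $k^*$, and $Lex$ consists of the first members of the $S$-equivalence classes of $V_{k^*}$.

Since $G$ fits $E$, one of these members, say $H_0$, is $S$-equivalent to $G$. It meets every scene, so it is always returned. Any other member which once misses a scene is excluded from then on. The list therefore converges.

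On a text, each $H$ in the final list satisfies $H(s)\supseteq G(s)=H_0(s)$ for all $s\in S$. So the conjecture is eventually $H_0$. □

By Theorem 1(c), the finite grammars always suffice as hypotheses. For exact identification we obtain the same criterion that (Kobele et al., 2003) found for unambiguous multisets.

**Corollary 1** In a tame semantics, any class of grammars that give each sentence of $S$ finitely many readings is identifiable in the limit up to $S$-equivalence. It is exactly identifiable iff no two of its members are $S$-equivalent.

## 3 Grounding Logical Form

In Montague's tradition a sense is a simply typed $\lambda$-term. This is the setting in which (Kanazawa, 2001) studies the mapping problem. Such terms copy and delete their arguments and compute with functions of any order, and they have no evident numerical coordinates.

Fix finitely many base types, finitely many typed constants, and a finite set of *categories*, each with a type. In a *$\lambda$-semantics*, a sense is a category together with a closed term of its type, and there is only one setting. An analysis specifies a category for each of its words, and a closed term $D$. On senses of those categories, with terms $x_1,\dots,x_r$, its value is $Dx_1\dots x_r$. This has base type and is taken up to $\beta\eta$-equality. On other senses its value is $\bot$. There is no restriction on the sizes of the terms, or on the types occurring inside $D$.

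**Theorem 3** Every $\lambda$-semantics is tame, and the functions $\varphi_{f,m}$ can be taken to be polynomials.

We show that a term of a given type can be used in only finitely many *roles*, and that what it contributes in each role is bounded in terms of the reading it helps to build. The proof adapts the intersection types of (Parys, 2016; Parys, 2019), which estimate the size of a normal form. From that work we take the distinction between productive and unproductive uses, the counting of duplications, and expansion along outermost redexes. We add residual terms, as in partial evaluation, so as to determine the normal form itself.

It helps to separate two sorts of identifier. *Names* are the constants and the identifiers bound within logical forms. *Variables* are the identifiers for which things get substituted. *Expressions* are the typed terms generated by
$$K::=y\ \mid\ KL\ \mid\ \lambda y.K\ \mid\ h\langle\bar z_1.K_1,\dots,\bar z_n.K_n\rangle .$$
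Here $y$ is a variable, while $h$ and the $\bar z_i$ are names. The last form stands for $h(\lambda\bar z_1.K_1)\dots(\lambda\bar z_n.K_n)$, and both it and the $K_i$ must have base type. Expressions are closed under $\beta$-reduction, which always terminates. We rename bound identifiers freely.

An expression is *ground* iff it has no free variables, and *closed* iff in addition its free names are constants. Every closed term is $\beta\eta$-equal to a closed expression. To see this, replace each constant $h$ by
$$h^\eta=\lambda y_1\dots y_n.\,h\langle\bar z_1.\,y_1\bar z_1^\eta,\dots,\bar z_n.\,y_n\bar z_n^\eta\rangle,$$
defined by recursion on types. A normal ground expression of base type uses only the last form, so it is a long $\beta\eta$-normal form. We identify meanings with these forms.

Define the *weight* of an expression by
$$\|y\|=1,\quad\|KL\|=\|K\|+\|L\|,\quad\|\lambda y.K\|=\|K\|-1,\quad\|h\langle\bar z_i.K_i\rangle\|=1+\sum_i\|K_i\|.$$
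An expression is *strict* iff every $\lambda y$ in it binds at least one occurrence, and every argument $L$ of an application $KL$ in it has weight at least 1. The weight of a strict expression is the sum of three nonnegative quantities:

- the number of occurrences of names as heads;
- the number of free occurrences of variables;
- the number of bound occurrences of variables beyond the first for each binder.

**Lemma 3** (a) Reduction preserves strictness and never lowers the weight of a strict expression. If that weight is 0, it stays 0.

(b) For each type $A$ and number $n$, there are finitely many closed strict normal expressions of type $A$ and weight at most $n$.

**Proof:** (a) In a redex $(\lambda y.P)Q$, let $y$ occur $k\ge1$ times. Contraction changes the weight by $(k-1)(\|Q\|-1)\ge0$. It preserves free variables, so no abstraction becomes vacuous. An argument can change only by containing the redex or by having $Q$ substituted for $y$, and neither lowers its weight. In an expression of weight 0 we have $k=1$.

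(b) In a normal expression, each maximal block of abstractions $\lambda y_1\dots y_k$ begins either the whole expression or an argument of a variable. In the latter case the types of the $y_i$ are proper subtypes of that variable's type. So all variables have types that are subtypes of $A$.

Let $c$ be the size of $A$. Among variables whose types have size at least $j$, let $v_j$ count occurrences and $b_j$ count binders. Then
$$v_j\le b_j+n,\qquad b_j\le c(1+v_{j+1}),\qquad v_{c+1}=0,$$
which bounds $v_1$. There are at most $n$ heads that are names, and all names have types that are subtypes of the types of constants. So the expression has bounded size and uses types from a fixed finite set. □

The *kind* of a strict expression is the symbol $*$ if its weight is positive, and is its normal form otherwise. By Lemma 3, each type has finitely many kinds.

For each type we define a finite set of *modes* $\pi$, each with a type $|\pi|$, and a finite set of *roles*.

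- A role of $A$ is a pair $(\rho,\kappa)$, where $\rho$ is a mode of $A$ and $\kappa$ is a kind of type $|\rho|$. It is *starred* iff $\kappa=*$.
- A base type $o$ has the single mode $o$, with $|o|=o$.
- The modes of $A\to B$ are the pairs $\sigma\to\pi$, where $\sigma$ is a set of roles of $A$ and $\pi$ is a mode of $B$. If $(\rho_1,*),\dots,(\rho_k,*)$ are the starred members of $\sigma$ in a fixed order, then $|\sigma\to\pi|=|\rho_1|\to\dots\to|\rho_k|\to|\pi|$.

We keep the notation $\rho_1,\dots,\rho_k$ below. Let $\Gamma$ assign sets of roles to variables, and for each variable $y$ and mode $\rho$ of its type let $y_\rho$ be a new variable of type $|\rho|$. The judgement $\Gamma\vdash K\leadsto_\pi P$ says that $K$ has *residual* $P$, of type $|\pi|$, in mode $\pi$. It is defined by four rules.

- **Variable.** If $(\rho,\kappa)\in\Gamma(y)$, then $\Gamma\vdash y\leadsto_\rho y_\rho$ when $\kappa=*$, and $\Gamma\vdash y\leadsto_\rho\kappa$ otherwise.
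- **Abstraction.** If $\Gamma,y:\sigma\vdash K\leadsto_\pi P$ and all of $y_{\rho_1},\dots,y_{\rho_k}$ are free in $P$, then $\Gamma\vdash\lambda y.K\leadsto_{\sigma\to\pi}\lambda y_{\rho_1}\dots y_{\rho_k}.P$.
- **Application.** Suppose $\Gamma\vdash K\leadsto_{\sigma\to\pi}P$ and, for each $(\rho,\kappa)\in\sigma$, $\Gamma\vdash L\leadsto_\rho Q_{\rho,\kappa}$ with $Q_{\rho,\kappa}$ of kind $\kappa$. Then $\Gamma\vdash KL\leadsto_\pi PQ_{\rho_1,*}\dots Q_{\rho_k,*}$.
- **Name.** If $\Gamma\vdash K_i\leadsto_{o_i}P_i$ for all $i$, then $\Gamma\vdash h\langle\bar z_i.K_i\rangle\leadsto_o h\langle\bar z_i.P_i\rangle$.

By induction, every residual is strict, residuals of ground expressions are ground, and residuals of closed expressions are closed.

To say what a residual records, define a relation on arbitrary terms by recursion on types. Let $K\rhd_oP$ iff $K=_{\beta\eta}P$. Let $L\rhd_\sigma Q_1,\dots,Q_k$ iff $L\rhd_{\rho_j}Q_j$ for all $j$ and $L\rhd_\rho\kappa$ for all unstarred $(\rho,\kappa)\in\sigma$. Let $K\rhd_{\sigma\to\pi}P$ iff $KL\rhd_\pi P\bar Q$ whenever $L\rhd_\sigma\bar Q$. These relations respect $\beta\eta$-equality on both sides.

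**Lemma 4** If $K$ is ground and $\vdash K\leadsto_\pi P$, then $K\rhd_\pi P$.

**Proof:** We prove a more general statement by induction on the height of the derivation. Suppose $\Gamma\vdash K\leadsto_\pi P$, and $L_y\rhd_{\Gamma(y)}\bar Q_y$ for each $y$. Then $K\rhd_\pi P$ holds after substituting $L_y$ for each $y$, and $\bar Q_y$ for the corresponding $y_{\rho_j}$.

For a variable this is the hypothesis. For an abstraction, given $L\rhd_\sigma\bar Q$, extend the substitution by $L$ and $\bar Q$, and use the induction hypothesis and $\beta$-equality. For an application, each unstarred $Q_{\rho,\kappa}$ is closed and $\beta$-equal to $\kappa$. So the induction hypotheses for the argument give the relation $\rhd_\sigma$, and the definition of $\rhd_{\sigma\to\pi}$ applies. For a name, choose the $\bar z_i$ fresh for the substitution. The bodies are then $\beta\eta$-equal by induction, and so are the whole terms. □

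**Lemma 5** Every ground expression of base type has a residual.

**Proof:** We first show how to undo a substitution. Let $L$ be ground and $\Gamma\vdash K[L/y]\leadsto_\pi P$. We claim that $\Gamma,y:\sigma\vdash K\leadsto_\pi P'$ for some $\sigma$ and $P'$ such that

(i) for each $(\rho,\kappa)\in\sigma$, we have $\vdash L\leadsto_\rho Q$ for some $Q$ of kind $\kappa$;

(ii) the free variables of $P'$ are those of $P$ together with all $y_\rho$ such that $(\rho,*)\in\sigma$;

(iii) $\|P'\|\le\|P\|$, and if $\sigma$ has no starred member then $\|P'\|=\|P\|$ and $P'=_\beta P$.

These conditions imply that $P'$ and $P$ have the same kind. If $\sigma$ has no starred member, this is immediate from (iii). Otherwise $P'$ has a free variable, and $1\le\|P'\|\le\|P\|$.

The claim is proved by induction on $K$. If $K=y$, the derivation for $L$ does not use $\Gamma$. Let $\kappa$ be the kind of $P$, take $\sigma=\{(\pi,\kappa)\}$, and apply the variable rule. If $K$ is another variable, take $\sigma=\emptyset$ and $P'=P$.

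In the remaining cases, apply the induction hypothesis to each premise of the last rule, and let $\sigma$ be the union of the resulting sets. Enlarging the set assigned to $y$ preserves derivations. The last rule applies again, because kinds and the old free variables are preserved. Condition (i) is inherited, and (iii) follows from the additivity of weight. For (ii), a premise belonging to an unstarred role has a residual of weight 0, so it contributes no starred role to $\sigma$. The residual of every other premise occurs in $P'$. This proves the claim.

We now prove the lemma by induction on the length of the longest reduction of the expression, and within that on its size. If the expression is $h\langle\bar z_i.K_i\rangle$, use the induction hypothesis and the name rule. Otherwise it is $(\lambda y.K)LL_1\dots L_j$. By induction, $K[L/y]L_1\dots L_j$ has a derivation. This ends with $j$ application steps, starting from some $\vdash K[L/y]\leadsto_\pi P$. The claim, followed by the abstraction and application rules, gives $(\lambda y.K)L$ a residual in the same mode $\pi$. The application rule places no condition on the residual of the function, so the same $j$ steps can be repeated. □

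**Proof of Theorem 3:** Represent each closed term by a fixed closed expression. Say that $x$ *has* the role $(\rho,\kappa)$ iff $\vdash x\leadsto_\rho Q$ for some $Q$ of kind $\kappa$. In that case choose one such $Q$, and let $x[\rho,\kappa]$ be its normal form. By Lemmas 3 and 4, $x[\rho,\kappa]$ is strict, has kind $\kappa$, and satisfies $x\rhd_\rho x[\rho,\kappa]$.

Fix $D$ and $m$, and suppose $Dx_1\dots x_r=_{\beta\eta}m$. The derivation given by Lemma 5 ends with $r$ application steps. Hence $\vdash D\leadsto_{\sigma_1\to\dots\to\sigma_r\to o}P$ for some $P$, where each $x_i$ has every role in $\sigma_i$. Consider the following condition on terms $x'_1,\dots,x'_r$:
$$x'_i[\rho,\kappa]\text{ is defined and equals }x_i[\rho,\kappa],\quad\text{for all }i\text{ and all }(\rho,\kappa)\in\sigma_i.\tag{1}$$
Let $\bar Q$ list, in order, the expressions $x_i[\rho,*]$ for the starred roles in $\sigma_1,\dots,\sigma_r$. By Lemma 4, every tuple satisfying (1) has $Dx'_1\dots x'_r=_{\beta\eta}P\bar Q$. The original tuple satisfies (1), so $P\bar Q=_{\beta\eta}m$.

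Now $P\bar Q$ is strict and ground, and it reduces to $m$. By Lemma 3(a), each member of $\bar Q$ has weight at most $\|m\|$. By Lemma 3(b), only finitely many conditions (1) arise as $x_1,\dots,x_r$ range over the solutions. The equation $Dx_1\dots x_r=_{\beta\eta}m$ is equivalent to the disjunction of these conditions.

Number the categories and the expressions by positive integers. Give a sense one coordinate for its category, and one for each role of each category's type. The latter holds the number of $x[\rho,\kappa]$, or 0 if this is undefined. The statement that an analysis has value $m$ is then a finite disjunction of conjunctions of equations, each setting a coordinate equal to an integer. So is the statement that it has value $\bot$, since there are finitely many categories. Express conjunctions by sums of squares and disjunctions by products. □

**Example 3** Let $\iota$ be the mode $\{(o,*)\}\to o$, and consider $\lambda gy.\,g^ny$ for $n\ge1$. In the mode $\{(\iota,*)\}\to\iota$ it is its own residual, of weight $n-1$, so a reading built in this way bounds $n$. In the mode $\{(\iota,\lambda y.y)\}\to\iota$ its residual reduces to $\lambda y.y$. A reading built in that way puts no bound on $n$, but neither does it depend on $n$.

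In a classical categorial grammar or a Lambek grammar, a sequence of categories has finitely many cut-free derivations, and these can be computed (Lambek, 1958). Each supplies a term $D$. Taking $S$ to be the set of all strings, Theorems 2 and 3 show that syntax and semantics can be learned together.

**Corollary 2** Fix finite sets of words, constants and categories, with the sentence category of base type. Consider the classical categorial grammars, or the Lambek grammars, with any finite number of entries and arbitrary well typed closed $\lambda$-terms as senses. Their sets of string-meaning pairs are identifiable in the limit from text by a computable learner.

## 4 Extending Grounding

The set $T$ of Theorem 1 depends on the environment. One might hope for a single finite set on which agreement of two grammars guarantees agreement everywhere. With homonymy this fails even for strings (Lawrence, 1986). In a smooth semantics, however, a single set always leaves only finitely many possibilities.

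**Theorem 4** For any smooth semantics and any $S$, there is a finite $T\subseteq S$ with the following property. For every environment $E$ on $T$, the grammars that fit $E$ on $T$ fall into finitely many $S$-equivalence classes.

**Proof:** Form the doubled semantics, whose settings and senses are pairs, and whose analyses compute $f(\theta,\bar x)-f(\theta',\bar x')$. It is smooth. Let $T$ be the set given by Theorem 1 for this semantics and the constant environment $\{0\}$.

Given $E$, apply Lemma 2 to the original semantics with $T$ in place of $S$. The grammars that fit $E$ are covered by finitely many templates which are settled for $T$. It suffices to show that two grammars $G$ and $G'$, covered by the same one of these with the same occupied branches, are $S$-equivalent.

Form the doubled grammar whose setting is $(\theta,\theta')$ and whose senses for $w$ are the pairs in $G_w\times G'_w$ that lie on a common branch. By Lemma 1 it fits $\{0\}$ on $T$, and therefore on $S$. Every sense in either grammar has a partner in the other, so $G(s)=G'(s)$ for all $s\in S$. □

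Other extensions are impossible. The list in Theorem 2 cannot in general be reduced to one grammar, since a single uncertain text can serve two different targets. For the remaining assumptions we use Gold's argument. Suppose a class contains languages $L_1\subsetneq L_2\subsetneq\dots$ and their union $L$, and a learner identifies every $L_k$. Build a text for $L$ in rounds. In each round, append the next member of $L$, choose an $L_k$ containing all the data so far, and continue as a text for $L_k$ until the learner conjectures it. The learner is wrong about $L$ infinitely often.

**Example 4** Analyticity cannot be dropped. Let there be one word, with senses in $\mathbb R^2$, and let the sentence $s_j$ ($j\ge1$) compute
$$\max\bigl(0,\,1-\max(0,\,jv-u)\bigr)$$
on the sense $(u,v)$, as a small network with rectified linear units can. Let $G_k$ have the senses $(0,1)$ and $(k,1)$. Then
$$G_k(s_j)=\{0,1\}\ \text{ if }j\le k,\qquad G_k(s_j)=\{0\}\ \text{ if }j>k.\tag{2}$$
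The senses $(0,1)$ and $(0,0)$ give the union of these languages.

Nor can definability be dropped. Give the countably many senses just used distinct integer coordinates. Any real function on the integers extends to an entire function, so the same languages arise from analytic analyses.

**Example 5** In §3 the set of categories must be finite. Let $s_j$ be analysed as $a(b^jc)$, and let $0$ and $1$ be constants of type $o$. In $G_k$, give $c$ and $b$ the senses
$$\lambda z_0\dots z_{k+1}.\,z_0\qquad\text{and}\qquad\lambda u\,z_0\dots z_{k+1}.\,u\,z_1\dots z_{k+1}z_{k+1}.$$
Then $b^jc$ selects its argument number $\min(j,k+1)$. Give $a$ the senses $\lambda u.0$ and $\lambda u.\,u\,1\dots1\,0$, with $k+1$ ones. This yields (2). Giving $a$ the senses $\lambda u.0$ and $\lambda u.1$ yields the union.

**Example 6** Sentences must have finitely many readings, even when meanings are multisets. Let one sentence have the analyses $wg^j$ for all $j\ge0$, where $g$ is silent, and let there be one sememe. If $g$ means nothing and $w$ may mean any number of copies of the sememe up to $k$, the readings are $0,\dots,k$ copies. If $w$ means nothing and $g$ means one copy, we get the union of these languages.

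## 5 Homonymy and Language Change

Kobele et al. (2003) observe that a learner with limited time may learn incompletely, and that this is a source of change. Theorem 1 limits how far such change can go. In a tame semantics, however many generations of speakers there are and however they revise their senses, at most $N$ languages can arise among those whose grammars fit one environment. In particular, a language with finitely many readings per sentence is itself an environment. If each generation only loses readings, the language can change at most $N-1$ times, where $N$ depends on the first generation and not on the history that follows.

We have given no bounds on $T$, on $N$, or on the running time of Algorithm 1. For arbitrary real-valued meanings the learner is a function rather than a program, and it relies on exact observations. Whether unbounded homonymy can be grounded efficiently, or from approximate meanings, is not settled by these results.
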